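# Least Favorable Confounding Structures in Multivariate Sensitivity Analysis with Independently Varying Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The outcomes of an observational study may share unmeasured confounders or have their own, and the robustness of a causal conclusion depends on this structure. We determine the worst case over all structures. The setting is matched pairs under Rosenbaum's $\Gamma$ model, with $K$ outcomes in $[0,1]$ whose means are bounded away from $0$ and $1$. For power calculations, but not for validity, we assume that the average effects vary independently across outcomes.

We find the worst-case design sensitivity up to a factor of order $K$. When the treated means are identically distributed, it is $\exp\{K\mathcal I+o_P(K)\}$, where $\mathcal I$ is the mutual information between an outcome's treated mean and a Bernoulli draw with that mean. The total effect that survives a bias of $\Gamma=e^{KR}$ is then given by a distortion-rate function.

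When outcomes are affected independently, we also find to first order how many effects hidden bias can remove, in two regimes. For removing a fixed share of sparse effects, outcome-specific confounders are least favorable. When a fixed minority of outcomes has a common effect and $1\ll\log\Gamma\ll K$, least favorable confounders are each shared by a number of outcomes of order $\log(K/\log\Gamma)$.

## 1 Introduction

Matching balances measured covariates and may leave unmeasured ones imbalanced. A sensitivity analysis therefore allows the treatment odds of two matched units to differ by a factor of $\Gamma$ and asks whether the conclusion survives (Rosenbaum, 2002). The largest $\Gamma$ that it survives in large samples is the design sensitivity (Rosenbaum, 2004).

With several outcomes, evidence can be combined (Fogarty and Small, 2016; Rosenbaum, 2016; Cohen et al., 2020), and the number of affected outcomes can be bounded (Lin and Fogarty, 2025). The resulting gains have been calculated for specified joint distributions. For equal effects, they disappear as the outcomes become perfectly correlated.

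Frazier, Heng and Zhou (2026) ask how robustness depends on the structure of confounding across outcomes. They distinguish outcome-specific confounders (Type-I heterogeneity) from a shared confounder of varying strength (Type-II heterogeneity). For their nonnegative combinations of test statistics, the infimum treatment sensitivity is a ratio of two linear functions of the weights, so it never exceeds that of the best single outcome.

Other work obtains stronger conclusions by restricting the structure, for example to a factor model (Wang et al., 2017; Zheng et al., 2022) or to outcomes that are independent given a shared confounder (Zhou et al., 2020). Miao (2025) formalizes Hill's (1965) criterion of specificity using several treatments and a low-dimensional confounder.

An investigator rarely knows the structure. This leads to our question: *how much robustness do many outcomes guarantee under every structure, and which structure is the worst?* We answer it for bounded outcomes whose effects vary independently. There are three contributions.

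First, we determine the worst-case design sensitivity up to a factor of order $K$ (Theorem 1). For identically distributed treated means that are not constant, it grows exponentially in $K$, and the exponent is a mutual information. A test that is valid under the $\Gamma$ model alone attains this exponent with a nearly minimal number of pairs (Theorem 3).

Second, we determine the entire worst-case sensitivity curve for the total absolute effect, on the scale $\log\Gamma\asymp K$ (Theorem 2). Hidden bias behaves like a code that has $\log\Gamma$ nats with which to imitate the pattern of effects. One shared confounder together with $K$ outcome-specific confounders is least favorable.

Third, we treat the number of affected outcomes, a nonconvex target that the coding argument does not cover. For sparse effects, the biases needed to remove different effects multiply, to first order in the exponent and whatever the dependence among outcomes (Theorem 4). For a fixed minority of affected outcomes, we find the exact leading constant in the number that can be removed. There the worst structure lies strictly between the fully separate and the fully shared cases (Theorem 5).

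Several tools come from elsewhere. Theorems 1 and 2 follow the converse-and-covering pattern of Shannon (1959), and mutual information plays a similar role in the compression of probability distributions (Dür et al., 2001). Lemma 1 is a change of measure of PAC-Bayesian type (McAllester, 1999), applied to several independent draws as in Langford et al. (2001). Lemma 2 is a nonasymptotic relative of a half-space estimate of Dyer et al. (1992). To our knowledge, the worst-case laws obtained from them are new.

Section 2 gives notation, and Section 3 constructs a valid and sharp analysis. Sections 4 and 5 state the main results. Section 6 gives an example, and Section 7 concludes. Proofs are in the appendices.

## 2 Notation and Background

### 2.1 Matched Pairs with Multiple Outcomes

Unit $j\in\{1,2\}$ of pair $i\in\{1,\dots,I\}$ has potential outcomes $r_{Tij},r_{Cij}\in[0,1]^K$. One unit in each pair is treated. Let $\mathcal F_i$ contain the pair's potential outcomes and confounders, and let $\pi_{ij}$ be the probability that unit $j$ is treated, given $\mathcal F_i$. The sensitivity model states that pairs are independent and

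$$
\Gamma^{-1}\le \pi_{i1}/\pi_{i2}\le\Gamma. \tag{1}
$$

Potential outcomes may be fixed or random. The frameworks of Frazier et al. (2026) satisfy (1) with $\Gamma=\Lambda$ or $\Gamma=\prod_k\Lambda_k$, for all values of their outcome parameters.

Write $T_i$ and $X_i$ for the observed response vectors of the treated and control units. Write $X_i^*$ for the treated unit's unobserved response under control. The vector of average effects on the treated is

$$
\tau=I^{-1}\sum_{i=1}^I\mathbb E(T_i-X_i^*).
$$

We consider the global null hypothesis $\tau=0$, the total effect $\|\tau\|_1$, and the number $\|\tau\|_0$ of affected outcomes.

Let $\mathrm{kl}(x,y)=x\log(x/y)+(1-x)\log\{(1-x)/(1-y)\}$, with $0\log0=0$. For $c\in[0,1]^K$, let $\Pi_c$ be the law of independent Bernoulli variables with means $c_1,\dots,c_K$.

### 2.2 Confounding Structures

Any specification of the confounders, and of how they act on the outcomes, induces a law $P$ for the control response. We call any probability law $P$ on $[0,1]^K$ a *structure*. Define

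$$
\mathcal B_\Gamma(P)=\big\{\mathbb E_P[w(X)X]:\ \Gamma^{-1}\le w\le\Gamma,\ \mathbb E_Pw(X)=1\big\}.
$$

This set is convex and increases with $\Gamma$. It is compact because the admissible weights form a weakly compact subset of $L^2(P)$. Such weights are familiar from the marginal sensitivity model (Tan, 2006; Dorn and Guo, 2023).

For a vector $q$ of treated means, put

$$
\widetilde\Gamma=\inf\{\Gamma\ge1:q\in\mathcal B_\Gamma(P)\},\qquad
L_\Gamma=\min_{b\in\mathcal B_\Gamma(P)}\|q-b\|_1,\qquad
N_\Gamma=\min_{b\in\mathcal B_\Gamma(P)}\|q-b\|_0,
$$

with $\inf\emptyset=\infty$.

## 3 Statistical Validity and Sharpness

Let $\widehat P$ be the empirical law of the $X_i$, and let $\overline T$ be the average of the $T_i$. For a fixed level $\alpha\in(0,1)$, define

$$
\widehat{\mathcal T}_\Gamma=\big\{t:\|\overline T-t-b\|_\infty\le\epsilon\text{ for some }b\in\mathcal B_\Gamma(\widehat P)\big\},
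\qquad
\epsilon^2=\frac{22\,\Gamma}{I}\log\frac{2(K+1)}{\alpha}.
$$

Reject the global null hypothesis when $0\notin\widehat{\mathcal T}_\Gamma$. Let $\widehat L_\Gamma$ and $\widehat N_\Gamma$ be the minima of $\|t\|_1$ and $\|t\|_0$ over $\widehat{\mathcal T}_\Gamma$. The test and $\widehat L_\Gamma$ require a linear program, and $\widehat N_\Gamma$ requires a mixed-integer program.

**Proposition 1 (Validity and Sharpness).**

(a) *Under (1), $\Pr(\tau\in\widehat{\mathcal T}_\Gamma)\ge1-\alpha$ for all $I$ and $K$.*

*For the remaining parts, let the observed pairs be i.i.d. with $X_i\sim P$ and $\mathbb ET_i=q$.*

(b) *The values of $\tau$ in i.i.d. models that satisfy (1) and generate the observed law form exactly the set $q-\mathcal B_\Gamma(P)$.*

(c) *For fixed $K$ and $\Gamma$, almost surely $\widehat L_\Gamma\to L_\Gamma$ and $\liminf\widehat N_\Gamma\ge N_\Gamma$ as $I\to\infty$.*

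Thus our test is consistent for $\Gamma<\widetilde\Gamma$, while no valid test has power above $\alpha$ for $\Gamma>\widetilde\Gamma$. In other words, $\widetilde\Gamma$ is the optimal design sensitivity. Likewise, any valid lower confidence bound for $\|\tau\|_1$ or $\|\tau\|_0$ exceeds $L_\Gamma$ or $N_\Gamma$, respectively, with probability at most $\alpha$. The limits established below therefore apply to all procedures.

## 4 Design Sensitivity Under Arbitrary Confounding Heterogeneity

### 4.1 The Global Null Hypothesis

A power calculation needs a model for the alternative. Ours fixes an arbitrary structure and then draws the effects.

**Assumption 1.** The structure $P$ and the counterfactual mean $\mu=\mathbb EX_i^*$ are fixed, and $\tau$ is random. Given $\tau$, pairs are i.i.d. with $X_i\sim P$ and treated mean $q=\mu+\tau$. All $\mu_k$ and $q_k$ lie in $[a,1-a]$, for a fixed $a\in(0,1/2)$.

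**Assumption 2.** The effects $\tau_1,\dots,\tau_K$ are independent.

The law of each effect may depend on the structure. The vector $\mu$ need not be the mean of $P$, so the data may contain actual hidden bias. Dependence among the treated responses is unrestricted.

For $c\in[a,1-a]^K$, define

$$
P^*_c=a\,\Pi_c+(1-a)\,\Pi_{c'},\qquad c'=\frac{\mu-ac}{1-a}\in[0,1]^K. \tag{2}
$$

This structure has mean $\mu$. It can be generated by one binary confounder shared by all outcomes and, given that confounder, one independent binary confounder for each outcome.

**Theorem 1 (Worst-Case Design Sensitivity).** *Under Assumptions 1 and 2, let $\mathcal J=\sum_k\mathrm{kl}(q_k,\mathbb Eq_k)$.*

(a) *For every structure, $\mathbb E(e^{\mathcal J}/\widetilde\Gamma)\le1$. Hence, for every $\delta\in(0,1)$,*
$$
\Pr\big(\widetilde\Gamma\ge\delta e^{\mathcal J}\big)\ge1-\delta .
$$

(b) *For the structure $P^*_{\mathbb Eq}$, we always have $\widetilde\Gamma\le8Ka^{-2}e^{\mathcal J}$.*

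If the $q_k$ have a common law that does not depend on $K$, then $\mathcal J/K$ converges in probability to

$$
\mathcal I=\mathbb E\,\mathrm{kl}(q_1,\mathbb Eq_1).
$$

This is the mutual information between $q_1$ and a Bernoulli$(q_1)$ draw. It is positive exactly when $q_1$ is not constant. The protection that holds under every structure thus comes from variation in the effects.

### 4.2 The Total Effect

For $\gamma\ge0$, define the distortion-rate function

$$
D(\gamma)=\inf\Big\{\sum_k\mathbb E|q_k-\beta_k(q_k)|:\ \sum_k\mathbb E\,\mathrm{kl}\big(\beta_k(q_k),\mathbb E\beta_k(q_k)\big)\le\gamma\Big\},
$$

where the $\beta_k$ are measurable maps into $[0,1]$. When the $q_k$ have a common law, write $d$ for this function at $K=1$.

**Theorem 2 (Worst-Case Sensitivity Curve).** *Let Assumptions 1 and 2 hold.*

(a) *For every structure and every $\Gamma\ge1$, $\ \mathbb EL_\Gamma\ge D(\log\Gamma)$.*

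(b) *For every $\gamma\ge0$, some structure of the form (2) has $\mathbb EL_\Gamma\le D(\gamma)+2$ whenever*
$$
\log\Gamma\ge\gamma+\log(1/a)\sqrt{(K\log K)/2}+\log(8K/a^2).
$$

(c) *If the $q_k$ have a fixed common law, then for every $R>0$,*
$$
\lim_{K\to\infty}K^{-1}\inf_P\ \mathbb EL_{\exp(KR)}=d(R).
$$

For example, let $q_k=1/2\pm\delta$ with equal probabilities. By symmetry and convexity it suffices to take $\beta=1/2\pm t$. For $R\le\mathcal I$ this gives $d(R)=\delta-t_R$, where $t_R\ge0$ solves $\mathrm{kl}(1/2+t_R,1/2)=R$.

**Remark 1 (Dependent Effects).** Drop Assumption 2, and let $C$ be the Kullback–Leibler divergence of the law of $\tau$ from the product of its marginals. If $C<\infty$, every structure satisfies $\mathbb E\log\widetilde\Gamma\ge\mathbb E\mathcal J-C$ and $\mathbb EL_\Gamma\ge D(\log\Gamma+C)$; see Appendix B.3.

### 4.3 Power with Finitely Many Pairs

**Theorem 3 (Sample Size).** *Let Assumptions 1 and 2 hold, let the $q_k$ have a fixed common law, and let $K\to\infty$ with $I$ and $\Gamma$ depending on $K$.*

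(a) *If $\limsup K^{-1}\log\Gamma<\mathcal I$ and $I/(\Gamma\log K)\to\infty$, the power of the test in Section 3 tends to one, uniformly over structures.*

(b) *If $\liminf K^{-1}\log\Gamma>\mathcal I$, or if $I/\Gamma\to0$, every test of $\tau=0$ with level $\alpha$ under (1) has power at most $\alpha+o(1)$ under $P^*_{\mathbb Eq}$.*

## 5 The Number of Affected Outcomes

Let $S=\{k:\tau_k\ne0\}$. This section replaces Assumption 2 by a condition on $S$ alone.

**Assumption 3.** The events $\{k\in S\}$ are independent and have probability $\eta$. The nonzero effects may depend on each other, on $S$ and on the structure.

### 5.1 Sparse Effects

Define $\widetilde\Gamma_j=\inf\{\Gamma:N_\Gamma\le|S|-j\}$, the bias needed to lower the count of affected outcomes by $j$. Let $\kappa_{(1)}\le\dots\le\kappa_{(|S|)}$ be the ordered values of $\mathrm{kl}(q_k,\mu_k)$ for $k\in S$.

**Theorem 4 (Multiplicative Law).** *Let Assumptions 1 and 3 hold with $0<\eta\le a/4$. Put $s=\eta K$ and $m=\lfloor\log(4\eta)/\log a\rfloor$.*

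(a) *For every structure, with probability at least $1-2e^{-s/3}$,*
$$
\log\widetilde\Gamma_j\ge\sum_{l\le j}\kappa_{(l)}-s\,\frac{3+2\log(m+1)}{m}\qquad\text{for all }1\le j\le|S|.
$$

(b) *For the structure $\Pi_\mu$, we always have $\log\widetilde\Gamma_j\le\sum_{l\le j}\kappa_{(l)}+\log(8j/a^2)$.*

As $\eta\to0$ and $s\to\infty$, both remainders are $o_P(s)$. Independent outcome-specific confounders are therefore least favorable to first order whenever the sum is of order $s$. This holds even though a critic may choose which $j$ effects to dispute after seeing the data.

### 5.2 A Fixed Fraction of Affected Outcomes

**Theorem 5 (Number of Removable Effects).** *Fix $\eta\in(0,1/2)$ and $\kappa>0$. Let Assumptions 1 and 3 hold, with $\mathrm{kl}(q_k,\mu_k)\ge\kappa$ for all $k\in S$. Let $K\to\infty$ with $\Gamma\ge2$ and $\gamma=\log\Gamma=o(K)$, and put*

$$
M=\frac{\gamma\,\log(K/\gamma)}{\kappa\,\log\{(1-\eta)/\eta\}}.
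$$

(a) *Uniformly over structures, $\mathbb E(|S|-N_\Gamma)_+\le\{1+o(1)\}M$.*

(b) *Suppose also that $\Gamma\to\infty$, that $\mu_k=p$ for all $k$, and that $q_k=p'$ on $S$, where $p,p'$ are fixed and $\mathrm{kl}(p',p)=\kappa$. Then*
$$
\sup_P\ \mathbb E(|S|-N_\Gamma)_+=\{1+o(1)\}M.
$$
*This value is attained asymptotically by independent binary confounders, each of which determines a block of $\{1+o(1)\}\log(K/\gamma)/\mathrm{kl}(1-\eta,\eta)$ outcomes.*

Under these conditions, a fixed hidden bias lowers a count of about $\eta K$ by only $O(\log K)$ in expectation.

Neither extreme structure is least favorable in (b). For $P=\Pi_\mu$, superadditivity of relative entropy gives $\sum_k\mathrm{kl}(b_k,p)\le\gamma$ on $\mathcal B_\Gamma(P)$, so the loss is at most $\gamma/\kappa=o(M)$. If all control outcomes coincide, every $b$ has equal coordinates. The loss is then at most $(2|S|-K)_+$, whose expectation tends to zero.

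## 6 Numerical Illustration

Consider binary outcomes with risk $0.3$ under control and no actual hidden bias. If treatment raises every risk to $0.6$ and the control outcomes coincide, then $\widetilde\Gamma=2$ for every $K$.

Now suppose treatment raises each risk to $0.6$ independently with probability $1/2$. Then $\mathbb Eq_k=0.45$, and both $\mathrm{kl}(0.3,0.45)$ and $\mathrm{kl}(0.6,0.45)$ exceed $0.0452$. Theorem 1(a) gives the following bounds. For each structure, they hold for at least 95% of the $2^K$ possible affected sets.

| $K$ | 100 | 200 | 400 |
|---|---|---|---|
| Lower bound on $\widetilde\Gamma$ | $4.5$ | $420$ | $3.5\times10^6$ |

The second treatment has about half the total effect of the first, yet its guaranteed robustness is far greater.

## 7 Conclusion and Discussion

For bounded outcomes with independently varying effects, there is a sharp limit to the harm that confounding heterogeneity can do. Equal effects can be imitated by one shared confounder at a cost that does not grow with $K$. A varied pattern requires $\log\Gamma$ to be about as large as the information in the pattern. This gives a quantitative form of Hill's specificity criterion that needs no model for the confounders.

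The results have limits. The power guarantees concern typical patterns, and a particular pattern may be aligned with the structure. The analysis remains valid in that case and reports less robustness. Sharpness refers to model (1), and the extremal assignment mechanisms need not be log-linear in the confounders. The remainders in Section 5 vanish slowly. We have not determined the exact worst-case count outside the two regimes of that section, in particular for fixed $\eta$ and $\log\Gamma\asymp K$.

# Supplementary Materials

The inequalities of Bernstein, Chernoff, Efron–Stein and Hoeffding are used in their standard forms; see Boucheron et al. (2013).

## A Supplementary Lemmas

For $z\in[0,1]$, let $\mathsf E_z$ denote expectation over a vector $\xi\in\{0,1\}^m$ of independent Bernoulli$(z)$ variables, with everything else held fixed. Let $\bar\xi$ be the average of its coordinates.

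**Lemma 1 (Replicated Change of Measure).** *Fix a structure $P$ and an integer $m\ge1$. Let $\theta_1,\dots,\theta_K$ be independent. Let $e_k(\theta_k,x)\ge0$ satisfy $\mathbb E\,e_k(\theta_k,x)\le1$ for every $x\in\{0,1\}^m$. There is a function $W\ge0$ of $\theta$, with $\mathbb EW\le1$, such that for all $\Gamma\ge1$ and all $b\in\mathcal B_\Gamma(P)$,*

$$
\sum_k\mathsf E_{b_k}\log e_k(\theta_k,\xi)\le m\log\Gamma+\log W. \tag{3}
$$

*Proof.* Draw $X^1,\dots,X^m$ independently from $P$. Given these, draw independent variables $\xi_k^l\sim\text{Bernoulli}(X_k^l)$, and put $\xi_k=(\xi_k^1,\dots,\xi_k^m)$. Let $\nu$ be the law of this array, and define

$$
W=\int\prod_ke_k(\theta_k,\xi_k)\,d\nu .
$$

Independence of the $\theta_k$ gives $\mathbb EW\le1$.

Let $w$ be a weight that generates $b$. Let $\nu_w$ be the law of the array when $wP$ replaces $P$. Then $\nu_w\le\Gamma^m\nu$. Under $\nu_w$, each $\xi_k$ consists of $m$ independent Bernoulli$(b_k)$ variables. By Jensen's inequality, the left side of (3) is at most $\log\int\prod_ke_k\,d\nu_w\le\log(\Gamma^mW)$. ∎

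For $m=1$, the left side of (3) is affine in $b$. Larger values of $m$ give the nonlinear constraints needed for counts.

**Lemma 2 (Covering).** *Let $b,c\in[a,1-a]^K$, and let $P$ be a structure with $P\ge a\Pi_c$. If*
$$
\Gamma\ge8Ka^{-2}\exp\Big\{\sum_k\mathrm{kl}(b_k,c_k)\Big\},
$$
*then $b\in\mathcal B_\Gamma(P)$.*

*Proof.* We first show that, for all $z\in[0,1]^K$ and $u\in\mathbb R^K$, the half-space $H=\{x:u^\top x\ge u^\top z\}$ satisfies

$$
\Pi_c(H)\ge\frac a{4K}\exp\Big\{-\sum_k\mathrm{kl}(z_k,c_k)\Big\}. \tag{4}
$$

We may assume $\Pi_c(H)<1/2$. Let $\Pi^t$ be the product law with density $\exp\{tu^\top x-\psi(t)\}$ relative to $\Pi_c$, where $\psi(t)$ normalizes the density. As $t\to\infty$, this law concentrates on the vertices that maximize $u^\top x$, and these lie in $H$. By continuity, $\Pi^t(H)=1/2$ for some $t>0$.

Let $X\sim\Pi^t$ and $Y=tu^\top(X-z)$. Obtain $Y^{(k)}$ by redrawing coordinate $k$. When $Y\ge0$, the event $Y^{(k)}<0$ requires $t|u_k|>Y$. It also requires the redrawn coordinate to take the value disfavored by the tilt, which has probability at most $e^{-t|u_k|}/a$. Its conditional probability is therefore at most $e^{-Y}/a$. The Efron–Stein inequality gives

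$$
\frac14=\operatorname{Var}\mathbb 1\{Y\ge0\}\le\sum_k\Pr\big(Y\ge0>Y^{(k)}\big)\le\frac Ka\,\mathbb E\big[e^{-Y}\mathbb 1\{Y\ge0\}\big].
$$

Now $\Pi_c(H)=e^{\psi(t)-tu^\top z}\,\mathbb E[e^{-Y}\mathbb 1\{Y\ge0\}]$. Legendre duality gives $tu^\top z-\psi(t)\le\sum_k\mathrm{kl}(z_k,c_k)$. This proves (4).

Next, let $\bar x$ be the mean of $P$ and take $z=b+(b-\bar x)/(\Gamma-1)$. Since $\Gamma-1\ge2K/a$, we have $|z_k-b_k|\le a/(2K)$. On $[a/2,1-a/2]$, the derivative of $\mathrm{kl}(\cdot,c_k)$ is at most $\log(2/a^2)$ in absolute value. Replacing $b$ by $z$ thus raises the sum of divergences by at most $(a/2)\log(2/a^2)<\log2$. By (4), $P(H)\ge1/\Gamma$ for every $u$.

Consider the compact convex set

$$
\{\mathbb E_P[v(X)X]:0\le v\le\Gamma,\ \mathbb E_Pv=1\}.
$$

For each $u$, the weight $v=\mathbb 1_H/P(H)$ gives a point of this set that lies in $H$. No hyperplane strictly separates $z$ from the set, so $z$ is generated by some such $v$. The weight $w=\Gamma^{-1}+(1-\Gamma^{-1})v$ lies in $[\Gamma^{-1},\Gamma]$, has mean one, and generates $b$. ∎

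## B Proofs of Main Theoretical Results

### B.1 Proposition 1

(a) Put $\omega_i=\pi_{i2}/\pi_{i1}$ if unit 1 is treated, and $\omega_i=\pi_{i1}/\pi_{i2}$ otherwise. Summing over the two assignments gives

$$
\mathbb E(\omega_i\mid\mathcal F_i)=1,\qquad\mathbb E(\omega_iX_i\mid\mathcal F_i)=\mathbb E(X_i^*\mid\mathcal F_i). \tag{5}
$$

Also $\omega_i\in[\Gamma^{-1},\Gamma]$, so $\mathbb E\omega_i^2\le\Gamma$. Each of the variables $\omega_i$ and $T_{ik}-\omega_iX_{ik}$ therefore has variance at most $2\Gamma$ and lies within $2\Gamma$ of its mean.

Coverage is automatic if $\epsilon\ge2$. Otherwise, by Bernstein's inequality, each of the $K+1$ averages deviates from its mean by more than $\epsilon/2$ with probability at most $2\exp\{-3I\epsilon^2/(64\Gamma)\}\le\alpha/(K+1)$.

Suppose no such deviation occurs. Move the $\omega_i$ in a common direction within $[\Gamma^{-1},\Gamma]$ until their average is one. The new weights satisfy $I^{-1}\sum_i|w_i-\omega_i|=|\bar\omega-1|\le\epsilon/2$. Then $b=I^{-1}\sum_iw_iX_i$ lies in $\mathcal B_\Gamma(\widehat P)$, after averaging weights over tied observations, and $\|\overline T-\tau-b\|_\infty\le\epsilon$.

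(b) By (5), the weight $w(X)=\mathbb E(\omega\mid X)$ generates $q-\tau$. Conversely, let $w$ generate $b\in\mathcal B_\Gamma(P)$, and put $Q=wP$. We construct a law $J$ for $(X^*,X)$ with marginals $Q$ and $P$ such that $J\le\Gamma J'$, where $J'$ is $J$ with the two coordinates exchanged.

If $Q=P$, take $X^*=X$. Otherwise let $A=(Q-P)_+$ and $B=(Q-P)_-$, which have a common mass $h>0$. Set

$$
J=\frac{\Gamma\,A\otimes B+B\otimes A}{(\Gamma-1)h}+\operatorname{diag}\Big(Q-\frac{\Gamma A+B}{\Gamma-1}\Big),
$$

where $\operatorname{diag}$ places a measure on the diagonal. That measure has $P$-density $(\Gamma-w)/(\Gamma-1)$ where $w\ge1$ and $(\Gamma w-1)/(\Gamma-1)$ elsewhere, so it is nonnegative. The marginals of $J$ are $Q$ and $Q-A+B=P$. The inequality $J\le\Gamma J'$ holds term by term.

Give each unit, independently, a response under treatment drawn from the observed conditional law of $T$ given $X$, evaluated at its partner's response under control. This reproduces the observed law of $(T,X)$. The operation commutes with exchanging the units, so it preserves the inequality between the law and its exchanged version. Labeling the two units at random now gives a model that satisfies (1), with $\tau=q-b$.

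(c) Couple $\widehat P$ and $P$ optimally for the Wasserstein distance $W_1$. Conditional expectation under the coupling turns an admissible weight for either law into an admissible weight for the other. The Hausdorff distance between $\mathcal B_\Gamma(\widehat P)$ and $\mathcal B_\Gamma(P)$ is thus at most $\Gamma W_1(\widehat P,P)$, which tends to zero almost surely. Hence $\widehat{\mathcal T}_\Gamma$ converges to the compact set $q-\mathcal B_\Gamma(P)$. The claims follow from continuity of $\|\cdot\|_1$ and lower semicontinuity of $\|\cdot\|_0$. ∎

### B.2 Theorem 1

Put $c=\mathbb Eq$. Apply Lemma 1 with $m=1$, $\theta_k=q_k$ and

$$
e_k(q_k,x)=\Big(\frac{q_k}{c_k}\Big)^x\Big(\frac{1-q_k}{1-c_k}\Big)^{1-x}. \tag{6}
$$

If $q\in\mathcal B_\Gamma(P)$, taking $b=q$ in (3) gives $\mathcal J\le\log\Gamma+\log W$. Hence $e^{\mathcal J}/\widetilde\Gamma\le W$. Part (a) follows by taking expectations and applying Markov's inequality. Part (b) is Lemma 2 with $b=q$. ∎

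### B.3 Theorem 2 and Remark 1

(a) Choose a Borel minimizer $b=b(q)$ in the definition of $L_\Gamma$. Put $\beta_k(q_k)=\mathbb E(b_k\mid q_k)$ and $c_k=\mathbb E\beta_k$. Apply Lemma 1 with $m=1$, using (6) with $\beta_k$ in place of $q_k$. If $c_k\in\{0,1\}$, use $e_k=1$ instead.

The $k$th term of (3) is affine in $b_k$, with coefficients that depend only on $q_k$. Its conditional expectation given $q_k$ is $\mathrm{kl}(\beta_k,c_k)$. Therefore

$$
\sum_k\mathbb E\,\mathrm{kl}(\beta_k,c_k)\le\log\Gamma+\mathbb E\log W\le\log\Gamma .
$$

Conditional Jensen's inequality gives $\mathbb EL_\Gamma\ge\sum_k\mathbb E|q_k-\beta_k|\ge D(\log\Gamma)$.

(b) Choose feasible maps $\beta_k$ with total distortion at most $D(\gamma)+1$, and clip them to $[a,1-a]$. Clipping does not increase the distortion. It also preserves feasibility, because $\mathbb E\,\mathrm{kl}(\beta,\mathbb E\beta)=\min_c\mathbb E\,\mathrm{kl}(\beta,c)$ and clipping both arguments cannot increase $\mathrm{kl}$.

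Put $c_k=\mathbb E\beta_k$ and $P=P^*_c$. The variables $\mathrm{kl}(\beta_k,c_k)$ are independent and lie in $[0,\log(1/a)]$. By Hoeffding's inequality, their sum is at most $\gamma+\log(1/a)\sqrt{(K\log K)/2}$ with probability at least $1-1/K$. On that event, Lemma 2 gives $(\beta_k(q_k))_k\in\mathcal B_\Gamma(P)$. Off that event, $L_\Gamma\le K$. Thus $\mathbb EL_\Gamma\le D(\gamma)+2$.

(c) The distortion and the information constraint are both convex in $\beta$. Replacing $\beta_1,\dots,\beta_K$ by their average shows that $D(\gamma)=Kd(\gamma/K)$. The function $d$ is finite and convex, hence continuous on $(0,\infty)$. Apply (a), and then (b) with $\gamma=KR-O(\sqrt{K\log K})$.

For Remark 1, the function $W$ still has mean at most one under the product of the marginal laws. The variational formula for relative entropy gives $\mathbb E\log W\le C$ under the joint law. Use this bound in part (a) above and in the inequality $\log\widetilde\Gamma\ge\mathcal J-\log W$ of Appendix B.2. ∎

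### B.4 Theorem 3

(a) Here $\epsilon\to0$. By Hoeffding's inequality, $\|\overline T-q\|_\infty\le\epsilon$ except with probability at most $2Ke^{-2I\epsilon^2}=o(1)$. If this bound holds and the test does not reject, some $b\in\mathcal B_\Gamma(\widehat P)$ has $\|b-q\|_\infty\le2\epsilon$.

By Assumption 1, $\widehat P$ is independent of $q$. Condition on $\widehat P$ and apply Lemma 1 to it, with the functions (6). The slope of each term of (3) in $b_k$ is at most $2\log(1/a)$ in absolute value. Hence

$$
\mathcal J-4K\epsilon\log(1/a)\le\log\Gamma+\log W .
$$

Since $\mathcal J/K\to\mathcal I$ in probability and $\mathbb EW\le1$, this event has vanishing probability. None of these bounds depends on $P$.

(b) In the first case, Theorem 1(b) gives $q\in\mathcal B_\Gamma(P^*_{\mathbb Eq})$ with probability tending to one. For each such $q$, Proposition 1(b) shows that the observed law is also a null law. The conditional power is then at most $\alpha$.

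For the second case, take any observed law. Construct a null model by giving two units the responses $T_i$ and $X_i$, whatever their treatment, and treating the first unit with probability $\Gamma/(1+\Gamma)$. The original law of the data is at most $(1+1/\Gamma)^I$ times this null law. The power is therefore at most $\alpha e^{I/\Gamma}$. ∎

### B.5 Theorem 4

(a) Put $F_k(\xi)=(m+1)^{-1}\exp\{m\,\mathrm{kl}(\bar\xi,\mu_k)\}$. We use three properties.

- Under Bernoulli$(\mu_k)$ sampling, each of the $m+1$ values $z$ of $\bar\xi$ has probability at most $e^{-m\,\mathrm{kl}(z,\mu_k)}$. Hence $\mathsf E_{\mu_k}F_k\le1$.
- By the choice of $m$, we have $F_k\le a^{-m}\le1/(4\eta)$.
- By convexity of $\mathrm{kl}$, we have $\mathsf E_z\log(1+F_k)\ge m\,\mathrm{kl}(z,\mu_k)-\log(m+1)$.

Apply Lemma 1 with $\theta_k=\mathbb 1\{k\in S\}$ and $e_k=(1+\theta_kF_k)/(1+\eta F_k)$. Using the third property and $\log(1+x)\le x$, we obtain, for all $\Gamma$ and all $b\in\mathcal B_\Gamma(P)$,

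$$
m\sum_{k\in S}\mathrm{kl}(b_k,\mu_k)\le m\log\Gamma+\log W+|S|\log(m+1)+\eta\sum_{k=1}^K\mathsf E_{b_k}F_k. \tag{7}
$$

By the Markov and Chernoff inequalities, $\log W\le s$ and $|S|\le2s$ with probability at least $1-2e^{-s/3}$. Work on this event, and suppose $\|q-b\|_0\le|S|-j$.

Then $b_k=q_k$ for at least $j$ members of $S$, so the left side of (7) is at least $m\sum_{l\le j}\kappa_{(l)}$. Also $\|b-\mu\|_0\le2|S|\le4s$. By the first two properties, the last term of (7) is at most $\eta\{K+4s/(4\eta)\}=2s$. Dividing by $m$ proves the claim.

(b) Apply Lemma 2 to the $j$ coordinates of $S$ with the smallest divergences, with $c=\mu$ and $b=q$ on those coordinates. The resulting weight depends on those coordinates only. By independence, all other means remain at $\mu_k$. Hence $N_\Gamma\le|S|-j$. ∎

### B.6 Theorem 5

For any $b$,

$$
|S|-\|q-b\|_0=\sum_{k\in S}\mathbb 1\{b_k=q_k\}-\sum_{k\notin S}\mathbb 1\{b_k\ne\mu_k\}. \tag{8}
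$$

The maximum of (8) over $\mathcal B_\Gamma(P)$ is $|S|-N_\Gamma$. Put $\lambda=\log\{(1-\eta)/\eta\}$, and fix $\delta>0$ with $(1-\delta)(1-\eta)>\eta$.

(a) Let $m=\lceil\log(K/\gamma)/\{(1-\delta)\kappa\}\rceil$, which tends to infinity. Define

$$
A_k=\{\xi:\mathrm{kl}(\bar\xi,\mu_k)\ge(1-\delta)\kappa\},\qquad g_k(z)=\mathsf E_z\mathbb 1_{A_k}.
$$

Chernoff's bound gives $g_k(\mu_k)\le2e^{-m(1-\delta)\kappa}\le2\gamma/K$. The function $\mathrm{kl}$ is uniformly continuous on $[0,1]\times[a,1-a]$. Chebyshev's inequality therefore gives $g_k(q_k)\ge1-\delta$ for all $k\in S$, once $m$ exceeds a constant that depends only on $a$, $\kappa$ and $\delta$. It follows that

$$
(1-\delta)\mathbb 1\{b_k=q_k\}\le g_k(b_k)\quad(k\in S),\qquad
\mathbb 1\{b_k\ne\mu_k\}\ge g_k(b_k)-g_k(\mu_k)\quad(k\notin S).
$$

Put $\theta_k=1$ on $S$ and $\theta_k=-(1-\delta)$ off $S$. By (8),

$$
(1-\delta)\big(|S|-\|q-b\|_0\big)\le\sum_k\theta_kg_k(b_k)+2\gamma .
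$$

The $\theta_k$ are i.i.d. with negative mean. Hence the equation $\eta e^{x}+(1-\eta)e^{-(1-\delta)x}=1$ has a unique positive root $\lambda_\delta$, and $\lambda_\delta\to\lambda$ as $\delta\to0$.

Lemma 1 applies with $e_k=\exp(\lambda_\delta\theta_k\mathbb 1_{A_k})$. It gives $\lambda_\delta\sum_k\theta_kg_k(b_k)\le m\gamma+\log W$ for every $b\in\mathcal B_\Gamma(P)$. Since $\mathbb E(\log W)_+\le1$,

$$
\mathbb E(|S|-N_\Gamma)_+\le\frac1{1-\delta}\Big(\frac{m\gamma+1}{\lambda_\delta}+2\gamma\Big)=\{1+o(1)\}\frac{\lambda}{(1-\delta)^2\lambda_\delta}\,M .
$$

Let $K\to\infty$ and then $\delta\to0$.

(b) Note that $\mathrm{kl}(1-\eta,\eta)=(1-2\eta)\lambda$. Put

$$
r=\Big\lfloor\frac{(1-\delta)\log(K/\gamma)}{(1-2\eta)\lambda}\Big\rfloor,\qquad n=\Big\lfloor\frac{(1-\delta)\gamma}{\kappa}\Big\rfloor .
$$

Both tend to infinity. Divide the outcomes into $\lfloor K/r\rfloor$ blocks of size $r$ and one remainder block. Under $P$, let the outcomes in each block equal a common Bernoulli$(p)$ variable, independently across blocks.

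Call a full block *rich* if at least $(1-\eta)r$ of its members lie in $S$. By Cramér's theorem, a block is rich with probability $(K/\gamma)^{-(1-\delta)+o(1)}$. The number of rich blocks is binomial with mean $\gamma(K/\gamma)^{\delta+o(1)}$. With probability tending to one, there are thus at least $n$ rich blocks.

On that event, apply Lemma 2 to the $n$ Bernoulli variables of $n$ rich blocks. For large $K$ we have $n\kappa+\log(8n/a^2)\le\gamma$. Some $b\in\mathcal B_\Gamma(P)$ therefore equals $p'$ on these blocks and $p$ elsewhere. Each chosen block contributes at least $(1-2\eta)r$ to (8), and every other block contributes zero. Hence

$$
\mathbb E(|S|-N_\Gamma)_+\ge\{1-o(1)\}\,n(1-2\eta)r=\{1-o(1)\}(1-\delta)^2M .
$$

Letting $\delta$ tend to zero sufficiently slowly, and using (a), completes the proof. ∎

## References

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

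Cohen, P. L., Olson, M. A. and Fogarty, C. B. (2020). Multivariate one-sided testing in matched observational studies as an adversarial game. *Biometrika* 107.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *Journal of the American Statistical Association* 118.

Dür, W., Vidal, G. and Cirac, J. I. (2001). Visible compression of commuting mixed states. *Physical Review A* 64.

Dyer, M. E., Füredi, Z. and McDiarmid, C. (1992). Volumes spanned by random points in the hypercube. *Random Structures and Algorithms* 3.

Fogarty, C. B. and Small, D. S. (2016). Sensitivity analysis for multiple comparisons in matched observational studies through quadratically constrained linear programming. *Journal of the American Statistical Association* 111.

Frazier, A., Heng, S. and Zhou, W. (2026). Confounding heterogeneity in multivariate sensitivity analysis for observational studies. arXiv:2611.23568.

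Hill, A. B. (1965). The environment and disease: association or causation? *Proceedings of the Royal Society of Medicine* 58.

Langford, J., Seeger, M. and Megiddo, N. (2001). An improved predictive accuracy bound for averaging classifiers. *International Conference on Machine Learning*.

Lin, M. and Fogarty, C. B. (2025). Simultaneous inference for false discovery proportions under sensitivity models for observational studies. arXiv:2512.06601.

McAllester, D. A. (1999). PAC-Bayesian model averaging. *Conference on Computational Learning Theory*.

Miao, W. (2025). Leveraging specificity for causal inference in observational studies. arXiv:2506.18469.

Rosenbaum, P. R. (2002). *Observational Studies*, 2nd edition. Springer.

Rosenbaum, P. R. (2004). Design sensitivity in observational studies. *Biometrika* 91.

Rosenbaum, P. R. (2016). Using Scheffé projections for multiple outcomes in an observational study of smoking and periodontal disease. *Annals of Applied Statistics* 10.

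Shannon, C. E. (1959). Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record* 7.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association* 101.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Annals of Statistics* 45.

Zheng, J., Wu, J., D'Amour, A. and Franks, A. (2022). Sensitivity to unobserved confounding in studies with factor-structured outcomes. arXiv:2208.06552.

Zhou, Y., Tang, D., Kong, D. and Wang, L. (2020). The promises of parallel outcomes. arXiv:2012.05849.
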